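# Learning an Unknown Repeated Game from Rewards with Finite Memory: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker with $m\ge2$ actions repeatedly plays an unknown zero-sum matrix game with random rewards in $[0,1]$, and observes only his own actions and rewards. His strategy is a finite automaton, which may randomize but has no clock. The opponent knows the game and the automaton, and sees the past play but not the memory state. We show that, for fixed $m$ and $\epsilon\to0$, guaranteeing the value of every such game to within $\epsilon$ per stage takes $\epsilon^{-m/2+o(1)}$ states. If the opponent also sees the memory state, the exponent is $m-1$. The same two exponents govern regret minimization, with observed actions, in any known game whose rows are affinely independent and are equalized by a completely mixed action of the opponent. For an unknown game with observed actions and hidden state, we place the exponent between $(m-1)/2$ and $m/2$.

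## 1 Introduction

This paper studies the memory needed to learn to play a repeated game against an informed opponent. The performance criterion is that of Shimkin and Shwartz [13, 14]. We begin with the model.

A matrix game $G$ is played at stages $t=1,2,\dots$ by DM1, the maximizer, and DM2. They simultaneously choose $i_t\in\mathcal I=\{1,\dots,m\}$ and $j_t\in\mathcal J$, where $\mathcal J$ is finite. DM1 then receives a reward $a_t\in[0,1]$ drawn from a distribution $p_{i_t,j_t}$. Let $A(i,j)$ be the mean of $p_{i,j}$, and let $v(G)$ be the value of the matrix $A$.

DM1 knows only $m$. DM2 knows $G$ and the strategy $\sigma$ of DM1, and may use any behavioral strategy $\tau$ based on the history $h_{t-1}=(i_u,j_u,a_u)_{u<t}$. The worst-case relative loss is

$$L_n^\sigma(G)=\sup_\tau E^{\sigma,\tau}\Big(n\,v(G)-\sum_{t=1}^n a_t\Big).\tag{1.1}$$

We require $\sigma$ to be an *automaton*. It has a finite state set $\mathcal S$, an initial distribution $\mu$, and a mixed action $x(s)$ for each state. At stage $t$ it draws $i_t$ from $x(s_t)$, and then draws $s_{t+1}$ from a distribution which depends only on $(s_t,i_t,a_t)$. Let $M(\epsilon)$ be the least number of states for which one automaton achieves $\limsup_n L_n^\sigma(G)/n\le\epsilon$ in every game with $m$ rows. Our main result is that, for fixed $m\ge2$ and $\epsilon\to0$,

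$$c\,\epsilon^{-m/2}\ \le\ M(\epsilon)\ \le\ \epsilon^{-m/2-o(1)}.\tag{1.2}$$

The same arguments apply to several neighboring problems. The table gives the exponent of $1/\epsilon$ in the number of states. The state is called *exposed* if DM2 sees it, and *hidden* otherwise. Assumption A is the nondegeneracy condition of Section 2.

| Objective of DM1 | DM1 sees $j_t$ | Hidden state | Exposed state |
|---|---|---|---|
| Value of every game with $m$ rows | no | $m/2$ | $m-1$ |
| Small regret in one known game satisfying Assumption A | yes | $m/2$ | $m-1$ |
| Value of every $m\times m$ game | yes | between $(m-1)/2$ and $m/2$ | $m-1$ |

For example, average regret $\epsilon$ in rock–paper–scissors takes about $\epsilon^{-3/2}$ hidden states, or about $\epsilon^{-2}$ exposed ones. We do not determine the exact hidden-state exponent in the last row.

With unlimited memory, the value of an unknown game can be guaranteed asymptotically, as shown by Baños [2] and Megiddo [10]. Rates were obtained by Auer et al. [1]. When the actions of DM2 are observed, [14] identifies the optimal logarithmic loss for finite families of games under regularity conditions, and [9, 16] give polylogarithmic bounds for unstructured families. These strategies store statistics whose range or precision grows with time.

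Finite memory has been studied in related problems. Hellman and Cover solved two-hypothesis testing and a two-armed bandit problem [3, 6], without an opponent. Lehrer and Solan [7] showed that automata can approximate Blackwell's approachability strategies. For regret with complete feedback and deterministic transitions, Lu and Lu [8] found the exponent $m-1$, and the last column of the table is essentially their result adapted to our model.

The benefit of keeping the memory private is known in stochastic games; see [5] and its references. It is also used against adaptive opponents in prediction with many experts, by Peng and Rubinstein [12] and by Woodruff, Zhang and Zhou [15]. Their bounds concern the number of *bits*, up to polylogarithmic factors, and do not distinguish the exponents above.

The main difficulty in attaining (1.2) is that a hidden state is gradually revealed by the actions it produces. DM1 can save memory by tracking one secretly chosen action at a time. But if this choice affects his play, DM2 can infer it and bias the resulting estimates. The automaton constructed here keeps its estimates essentially unbiased, and pays for their noise by exploiting DM2 on a secretly chosen time scale.

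Section 2 fixes the notation, and Section 3 proves the lower bounds. Section 4 develops the two components of the optimal automaton, which are combined in Section 5.

## 2 Assumptions and Further Notation

Let $\mathcal P(\mathcal I)$ be the set of mixed actions, with vertices $e_1,\dots,e_m$. As in [14], a square bracket denotes averaging, so that $A[x,j)=\sum_i x_iA(i,j)$ and $A[x,y]=\sum_{i,j}x_iy_jA(i,j)$. The Euclidean norm is $\|\cdot\|$.

Unless stated otherwise, the state is hidden and DM1 does not see $j_t$. Under *perfect monitoring* the transitions may depend on $j_t$ as well. An automaton with a fixed initial state and deterministic transitions is in effect exposed, since DM2 can reconstruct its state.

The worst-case *regret*, in the sense of Hannan [4], is

$$R_n^\sigma(G)=\sup_\tau\max_{i\in\mathcal I}E^{\sigma,\tau}\sum_{t=1}^n\big(A(i,j_t)-a_t\big).$$

Averaging over $i$ with an optimal mixed action gives $L_n^\sigma\le R_n^\sigma$. Our upper bounds are proved for the regret and hold in all games. The lower bound for a known game requires the following condition.

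**Assumption A:** The rows of $A$ are affinely independent, and there is a completely mixed $y^0\in\mathcal P(\mathcal J)$ such that $A[x,y^0]$ does not depend on $x$.

Under this assumption there is a constant $c_G>0$ such that

$$\max_j\big(A[\theta,j)-A[x,j)\big)\ge c_G\|x-\theta\|,\qquad x,\theta\in\mathcal P(\mathcal I).\tag{2.1}$$

Indeed, for $x\ne\theta$ the differences on the left have $y^0$-average zero and do not all vanish. Homogeneity in $\theta-x$ and compactness then give (2.1).

For $\theta\in\mathcal P(\mathcal I)$ and $0<\kappa\le1/4$, let $G_\kappa(\theta)$ be the $m\times m$ game with rewards in $\{0,1\}$ and means

$$A(i,j)=\tfrac12+\kappa\big(\mathbf 1\{i=j\}-\theta_j\big).\tag{2.2}$$

It satisfies Assumption A with $y^0$ uniform and $c_G=\kappa/(2m)$. Its value is $1/2$, and $A[\theta,j)=1/2$ for all $j$. Against $y^0$ the reward is a fair coin toss, whatever $i$ and $\theta$ are.

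## 3 A Lower Bound on the Memory

In this section the positive constants $c,C$ depend only on $m$, and also on $G$ when a single game is considered. We may assume that $\epsilon$ is small, by decreasing $c$.

**Theorem 3.1** *Let $0<\epsilon\le1/2$, and let $\sigma$ be an automaton with hidden state. Suppose that one of the following holds.*

*(i) DM1 does not see $j_t$, and $\limsup_n L_n^\sigma(G_{1/4}(\theta))/n\le\epsilon$ for every $\theta\in\mathcal P(\mathcal I)$.*

*(ii) Monitoring is perfect, and $\limsup_n R_n^\sigma(G)/n\le\epsilon$ for a given game $G$ satisfying Assumption A.*

*Then $|\mathcal S|\ge c\,\epsilon^{-m/2}$.*

**Proof:** Put $b=\sqrt\epsilon$ and $\beta=b\min_jy^0_j$. Let $\bar x_t=E(x(s_t)\mid h_{t-1})$, which is the conditional distribution of $i_t$ given the history.

For each $\theta\in\mathcal P(\mathcal I)$ define a strategy $\tau_\theta$ of DM2 as follows. With probability $1-\beta$, draw $j_t$ from $y^0$. With probability $\beta$, choose a maximizer of $A[\theta,j)-A[\bar x_t,j)$. This strategy is used in $G_{1/4}(\theta)$ in case (i), and in $G$ in case (ii).

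Conditionally on the history, on $s_1,\dots,s_t$ and on $i_t$, the distribution $y_t$ of $j_t$ satisfies

$$(1-b)y^0\le y_t\le(1+b)y^0.\tag{3.1}$$

Since $y^0$ equalizes the rows, (2.1) gives $E(A[\theta,j_t)-a_t)\ge\beta c_GE\|\bar x_t-\theta\|$. The sum of the left side over $t\le n$ is at most $L_n^\sigma$ in case (i), and at most $R_n^\sigma$ in case (ii). Hence

$$\limsup_n\frac1n\sum_{t=1}^nE\|\bar x_t-\theta\|\le d,\qquad d=\frac{\epsilon}{\beta c_G}.\tag{3.2}$$

We next examine the play after a random time. Let $t_0$ be independent of the play, with $P(t_0=t)=\lambda(1-\lambda)^{t-1}$, and let $\pi_\theta$ be the distribution of $s_{t_0}$. Put $n_0=\lfloor1/(200b^2)\rfloor$. Write $\hat x_n$ for the empirical distribution of the $n$ actions of DM1 beginning at $t_0$. By a *reference run* we mean a run of the automaton against independent draws from $y^0$. In such a run, $\hat x_n$ refers to the first $n$ actions.

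**Lemma 3.1** *Assume (3.1) and (3.2). For all sufficiently small $\lambda$:*

*(i) $E\|\hat x_n-\theta\|\le n^{-1/2}+2d$ for $1\le n\le n_0$.*

*(ii) The law of $(i_{t_0},\dots,i_{t_0+n_0-1})$ is within $1/20$, in total variation, of the law of the first $n_0$ actions of a reference run started from $\pi_\theta$.*

**Proof:** The upper limit of Abel means is at most that of Cesàro means. So for small $\lambda$ and $0\le u<n_0$,

$$E\|\bar x_{t_0+u}-\theta\|\le(1-\lambda)^{-n_0}E\|\bar x_{t_0}-\theta\|\le2d.$$

The vectors $e_{i_t}-\bar x_t$ are martingale differences with second moment at most one. This proves (i).

For (ii), compare the two joint laws of states, actions and rewards over these $n_0$ stages. All successive conditional distributions agree, except those of the actions of DM2. These satisfy (3.1), which is preserved by averaging over the earlier past. Each therefore contributes at most $b^2$ to the Kullback–Leibler divergence. By Pinsker's inequality the distance is at most $\sqrt{n_0b^2/2}\le1/20$. □

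The second lemma uses the cut argument of Hellman and Cover [6]. Given a stochastic matrix $P$ on $\mathcal S$, call a nonnegative vector $\pi$ *$b$-stationary* if there is a matrix $F$ whose row sums and column sums both equal $\pi$, and for which

$$(1-b)\pi(s)P(s,s')\le F(s,s')\le(1+b)\pi(s)P(s,s').\tag{3.3}$$

**Lemma 3.2** *Let $P$ be irreducible, $0<b\le1/2$, and $2\le|\Theta|<\infty$. Let $\{\pi_\theta\}_{\theta\in\Theta}$ be $b$-stationary probability vectors. Suppose that there are functions $f_\theta\ge0$ on $\mathcal S$ with $\sum_\theta f_\theta\le1$ and $\langle\pi_\theta,f_\theta\rangle\ge0.9$. Then $|\mathcal S|\ge|\Theta|/(10b)$.*

**Proof:** The vectors $\nu_\theta=\sum_{\theta'\ne\theta}\pi_{\theta'}$ are also $b$-stationary. By irreducibility, all $\pi_\theta$ and $\nu_\theta$ are strictly positive. Since $\sum_\theta\langle\nu_\theta,f_\theta\rangle\le0.1|\Theta|$, at least half of the parameters satisfy $\langle\nu_\theta,f_\theta\rangle\le0.2$.

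Fix such a $\theta$. The ratio $\pi_\theta(s)/\nu_\theta(s)$ has maximum at least $4.5>e$, and minimum at most $1$. Let $\varrho_1>\varrho_2$ be two consecutive values of this ratio, and let $H$ be the set where it is at least $\varrho_1$.

Let $F,F'$ be the matrices associated with $\pi_\theta,\nu_\theta$. For each of them, the total flow from $H$ to $H^c$ equals the flow back, and is positive. By (3.3),

$$\varrho_1\frac{1-b}{1+b}F'(H,H^c)\le F(H,H^c)=F(H^c,H)\le\varrho_2\frac{1+b}{1-b}F'(H^c,H).$$

Thus $\varrho_1/\varrho_2\le\big(\frac{1+b}{1-b}\big)^2\le e^{5b}$. It follows that at least $1/(5b)$ states satisfy $\pi_\theta(s)>\nu_\theta(s)$. No state satisfies this inequality for two different parameters. □

We return to the theorem. By Lemma 3.1(i), $E\|\hat x_{n_0}-\theta\|\le Cb$. Put $\delta=20Cb$, and choose a $3\delta$-separated set $\Theta\subset\mathcal P(\mathcal I)$ with $|\Theta|\ge cb^{-(m-1)}$. Fix $\lambda$ small enough for all $\theta\in\Theta$.

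In a reference run, the law of the states and actions of DM1, given the initial state, does not depend on $\theta$. In case (i) this holds because he sees only fair coin tosses, and in case (ii) the game is fixed. Let $P_0$ be the transition matrix of the states in such a run. Let $f_\theta(s)$ be the probability that $\|\hat x_{n_0}-\theta\|\le\delta$ when the run starts at $s$. Then $\sum_\theta f_\theta\le1$. Markov's inequality and Lemma 3.1(ii) give $\langle\pi_\theta,f_\theta\rangle\ge0.9$.

Discard the states which cannot be reached from $\mu$ under $P_0$. By (3.1) they are not reached under any $\tau_\theta$ either. The matrix

$$P(s,s')=(1-\lambda)P_0(s,s')+\lambda\mu(s')$$

is then irreducible. By (3.1), $\pi_\theta$ is $b$-stationary for $P$, with

$$F(s,s')=(1-\lambda)P^{\sigma,\tau_\theta}(s_{t_0}=s,\ s_{t_0+1}=s')+\lambda\pi_\theta(s)\mu(s').$$

Lemma 3.2 now yields $|\mathcal S|\ge cb^{-m}$, as required. □

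The remaining lower bounds in the table are as follows.

**Theorem 3.2** *Let $0<\epsilon\le1/2$.*

*(i) If the state is exposed, then either hypothesis of Theorem 3.1 implies $|\mathcal S|\ge c\,\epsilon^{-(m-1)}$. Here perfect monitoring may be allowed in both cases.*

*(ii) If the state is hidden, monitoring is perfect, and $\limsup_nL_n^\sigma(G)/n\le\epsilon$ in every $m\times m$ game, then $|\mathcal S|\ge c\,\epsilon^{-(m-1)/2}(\log(1/\epsilon))^{-2(m-1)}$.*

**Proof:** For (i), let DM2 maximize $A[\theta,j)-A[x(s_t),j)$ at each stage. By (2.1), $c_G\min_s\|x(s)-\theta\|\le\epsilon$ for every $\theta$. The points $x(s)$ therefore form an $\epsilon/c_G$-net of the simplex. Part (ii) is proved in the Appendix. □

**Discussion:** Under $\tau_\theta$, DM2 departs from $y^0$ by only $\sqrt\epsilon$. This suffices to make an error much larger than $\sqrt\epsilon$ in the mixed action unaffordable. The memory must therefore distinguish about $\epsilon^{-(m-1)/2}$ targets. The same small departure makes each observation so weak that a typical target needs about $\epsilon^{-1/2}$ states of its own in which to accumulate evidence. The bound is the product of these two factors.

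## 4 Optimal Automata: Preliminary Results

### 4.1 Discussion and Results

The automaton will store a *base action* $w$, which is revised by a discretized version of the exponential weights rule of [1]. Let $0<\eta\le1$, and let $K$ be a positive multiple of $\eta$. The stored vector and its base action are

$$\xi\in(\eta\mathbb Z\cap[-K,0])^m,\qquad\max_k\xi_k=0,\qquad w_k=\frac{e^{\xi_k}}{\sum_ie^{\xi_i}}.$$

There are at most $m(1+K/\eta)^{m-1}$ such vectors, and $w_k\ge e^{-K}/m$.

**Revision rule.** Let $\rho>0$ and $V\in\mathbb R^m$ satisfy $\rho\sum_k|V_k|/w_k\le1$. Select the index $k$ with probability $\rho|V_k|/w_k$, and do nothing with the remaining probability. If $k$ is selected, add $\eta\,\mathrm{sgn}(V_k)$ to $\xi_k$. Then subtract the largest coordinate from all coordinates, and raise to $-K$ those which lie below $-K$.

Fix an action $i^*$, and let $\Phi=-\log w_{i^*}$. Note that $0\le\Phi\le K+\log m$.

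**Proposition 4.1** *Given $\xi$ and $V$, the change in $\Phi$ caused by a revision satisfies*

$$\frac{E\,\Delta\Phi}{\rho\eta}\le-\frac{V_{i^*}}{w_{i^*}}+\sum_kV_k+\eta\|V\|_1+me^{-K}\sum_k\frac{|V_k|}{w_k}.\tag{4.1}$$

Suppose that DM1 uses a mixed action $x_t\ge w/2$. Define

$$u_t=\frac{w_{i_t}}{x_t(i_t)}\,a_t\,(e_{i_t}-w),\qquad \bar u_t(k)=w_k\big(A(k,j_t)-A[w,j_t)\big).\tag{4.2}$$

The vector $u_t$ can be computed by DM1, and $|u_t(k)|\le2$. Given $j_t$ and the entire past, including the memory, it has mean $\bar u_t$, and $E|u_t(k)|\le2w_k$. Also, $\sum_k\bar u_t(k)=0$ and $\|\bar u_t\|_1\le1$.

**Corollary 4.1** *For $0<\epsilon\le1/2$, there is an automaton with $O\big((\epsilon^{-1}\log\epsilon^{-1})^{m-1}\big)$ states which achieves $\limsup_nR_n^\sigma(G)/n\le\epsilon$ in every game with $m$ rows, even if its state is exposed.*

This corollary uses a mesh $\eta$ of order $\epsilon$. To reach (1.2) we need a mesh close to $\sqrt\epsilon$. We therefore revise only after a block of about $T\approx1/\epsilon$ stages, taking for $V$ an estimate of $U=\sum_t\bar u_t$. When $V$ has the typical size $\sqrt T$, the term $\eta\|V\|_1$ is of order one per block, which is acceptable. Two obstacles remain.

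I. DM2 can make $U$ much larger than $\sqrt T$. The resulting cost must be recovered within the block. Following the pattern of the sub-strategies in [14, Section 4], we add to $w$ a small response which profits from such behavior.

II. The lower bound leaves room for about $\sqrt T$ additional states, that is, for one counter. It must serve both the response and the estimate, in all $m$ coordinates. Its current assignment must also remain unknown to DM2, since a bias in $V$ enters (4.1) without the factor $\eta$.

The next proposition overcomes both obstacles. For integers $r\ge1$ and $N$, put

$$T=N^r,\qquad Q=\frac N{(\log N)^2},\qquad\alpha_\ell=\frac1{\sqrt T(\log N)^{\ell+1}}\quad(0\le\ell\le r),\qquad\eta=\alpha_r.\tag{4.3}$$

**Proposition 4.2** *Fix $m$ and $r$, and let $N$ be sufficiently large. For each $w$ with $\min_kw_k\ge1/(3mT)$ there is an automaton with at most $\sqrt T\,N^{2m+3}$ hidden states with the following properties. It plays a block which ends with probability $Q^{-r}$ after each stage, independently of the play. It then outputs a vector $V$ with $\|V\|_1\le mT^6$. For every game with $m$ rows and every strategy of DM2, with sums taken over the block and $U=\sum_t\bar u_t$:*

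*(i) $\|EV-EU\|_1\le1/T$.*

*(ii) $E|V_k|\le3Tw_k$ for each $k$.*

*(iii) $E\sum_t\big(a_t-A[w,j_t)\big)\ge\eta E\|V\|_1-1$.*

Thus the reward gained over the base action pays for the term $\eta\|V\|_1$ in (4.1).

### 4.2 Proofs

**Proof of Proposition 4.1:** Adding $\eta\varsigma$ to $\xi_k$, where $\varsigma=\pm1$, changes $\Phi$ by

$$-\eta\varsigma\mathbf 1\{k=i^*\}+\log\big(1+w_k(e^{\eta\varsigma}-1)\big)\le-\eta\varsigma\mathbf 1\{k=i^*\}+w_k(\eta\varsigma+\eta^2).$$

Subtracting the maximum leaves $\Phi$ unchanged. After that step, $\sum_ie^{\xi_i}\ge1$ and all coordinates are at least $-K-\eta$. Raising them to $-K$ therefore increases $\Phi$ by at most $m\eta e^{-K}$. Multiply by the selection probabilities and sum over $k$. □

**Proof of Corollary 4.1:** Take $\eta=\epsilon/4$, let $K$ be the least multiple of $\eta$ not below $\log(4m^2/\epsilon)$, and let $\rho=e^{-K}/(2m)$. Play $x_t=w$, and revise at each stage with $V=u_t$. Conditionally on the past, the state and $j_t$, (4.1) gives

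$$E\big(A(i^*,j_t)-a_t+\Delta\Phi/(\rho\eta)\big)\le2\eta+2m^2e^{-K}\le\epsilon.$$

Sum over $t$ and use the boundedness of $\Phi$. □

We turn to Proposition 4.2. From now on, $c$ and $C$ depend only on $m$ and $r$. The size of a sum will be measured by

$$\psi(u)=\sqrt{T+u^2}-\sqrt T.$$

For a vector, $\psi$ denotes the sum over coordinates, and $\psi'$ is the gradient of that sum.

**Lemma 4.1** *The scalar function $\psi$ is even and convex, $|\psi'|\le1$, and $\psi(\sqrt{\cdot})$ is concave. Moreover:*

*(i) $\frac13\min\{u^2/\sqrt T,|u|\}\le\psi(u)\le\min\{u^2/(2\sqrt T),|u|\}$, and $|u|\le\psi(u)+\sqrt T$.*

*(ii) $\psi(\gamma u)\le\max\{\gamma,\gamma^2\}\psi(u)$ for $\gamma\ge0$, and $\psi(\sum_{t=1}^ng_t)\le n\sum_{t=1}^n\psi(g_t)$.*

*(iii) $\psi(y+u)\le\psi(y)+\psi'(y)u+6\psi(u)$.*

*(iv) If $X_t$ is a real martingale with $X_0=0$ and differences $\Delta_t$, then $E\psi(\max_{t\le n}|X_t|)\le12E\sum_{t\le n}\psi(\Delta_t)$.*

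**Proof:** Part (i) follows from $\psi(u)=u^2/(\sqrt{T+u^2}+\sqrt T)$. Part (ii) follows from convexity of $\psi$, concavity of $\psi(\sqrt\cdot)$, and the Cauchy–Schwarz inequality. In (iii) the Taylor remainder is at most $\min\{2|u|,u^2/(2\sqrt T)\}$, so (i) applies.

For (iv), split $\Delta_t$ according to whether $|\Delta_t|\le\sqrt T$, and center each part conditionally. This gives martingales $X'$ and $X''$ with $X=X'+X''$. Doob's inequality and (i) yield

$$E\psi(\max|X'_t|)\le\frac2{\sqrt T}\sum_tE\Delta_t^2\mathbf 1\{|\Delta_t|\le\sqrt T\},$$

$$E\psi(\max|X''_t|)\le2\sum_tE|\Delta_t|\mathbf 1\{|\Delta_t|>\sqrt T\}.$$

Combine these using (ii) and the lower bound in (i). □

Sums will be stored on geometric grids, as in Morris's approximate counter [11]. For $0<\delta\le1$ let

$$\Gamma(\delta)=\{\pm((1+\delta)^k-1):k=0,1,\dots\}.$$

The gap containing a number $y$ has length at most $\delta(1+|y|)$. *Random rounding* replaces $y$ by one of the endpoints of this gap, with mean $y$.

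**Lemma 4.2** *Let $g_1,\dots,g_n$ be fixed numbers with partial sums $S_t$, and put $S^*=\max_t|S_t|$. Let $z_0=0$, and let $z_t$ be the random rounding of $z_{t-1}+g_t$ to $\Gamma(\delta)$, where $\delta\sqrt n\le1/N$. Then $W_t=z_t-S_t$ is a martingale, and*

$$EW_n^2\le\Big(\frac{1+S^*}N\Big)^2,\qquad E\psi(W_n)\le\psi\Big(\frac{1+S^*}N\Big),\qquad E|z_n|\le\sum_t|g_t|.$$

**Proof:** Each rounding is unbiased, and the $t$-th one has conditional variance at most $\delta^2(1+S^*+|W_{t-1}|)^2/4$. Since $EW_t^2$ increases with $t$,

$$EW_n^2\le\frac{(1+S^*)^2+EW_n^2}{2N^2}.$$

This gives the first bound, and Jensen's inequality gives the second. Rounding never crosses zero, so it preserves the expected absolute value. The third bound follows. □

We now define the automaton of Proposition 4.2, at first with unbounded registers.

**The schedule.** The block is divided into nested *intervals* of levels $0,\dots,r$. Each stage is an interval of level $0$. After each stage, toss a coin with success probability $1/Q$ until the first failure or the $r$-th success. If there are $q$ successes, the current intervals of levels $0,\dots,q$ end. The block is a single interval of level $r$. This procedure needs no memory.

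An interval of positive level consists of a geometric number, with mean $Q$, of intervals one level down, called its children. The schedule is *regular* if no interval has more than $N$ children. In that case an interval of level $\ell$ has at most $N^\ell$ stages, and the block has at most $N^{r-\ell}$ such intervals.

**The block automaton.** Draw independently and uniformly a *mode* $\ell\in\{0,\dots,r-1\}$ and an index $k'\in\mathcal I$. Use three registers, initially zero:

$$z\in\Gamma(N^{-1-\ell/2}),\qquad z'\in\Gamma(N^{-1-(r-\ell)/2}),\qquad Y\in\Gamma(N^{-2})^m.$$

1. At the start of each interval of level $\ell$, draw a fresh uniform index $k\in\mathcal I$ and set $z=0$.
2. At each stage put $\phi=\alpha_\ell\psi'(Y)$, and play
$$x_t(i)=w_i\big(1+\phi_i-\langle w,\phi\rangle\big).\tag{4.4}$$
Add $u_t(k)$ to $z$, with random rounding.
3. At the end of an interval $B$ of level $\ell$, form the *report* $\hat U(B)=mz\,e_k$. Add its $k'$-th coordinate to $z'$, with random rounding. Add the whole report to $Y$, rounding toward zero. If an interval of level $\ell+1$ has also ended, reset $Y$ to zero.
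4. At the end of the block, output $V=mz'e_{k'}$.

Three features of this definition should be noted. The current index $k$ has no effect on the play until its interval has ended. The index $k'$ and the register $z'$ have no effect on the play within the block. Finally, $z$ and $z'$ will need about $N^{\ell/2}$ and $N^{(r-\ell)/2}$ values, so together they need about $\sqrt T$ values in every mode.

In Lemmas 4.3–4.6 we fix a strategy of DM2 and condition on a regular schedule. Since the schedule coins are independent of all other randomization, this simply makes the intervals deterministic. Let $E_\ell$ denote expectation in mode $\ell$, and define

$$U(B)=\sum_{t\in B}\bar u_t,\qquad\mathcal E_q=\sum_{B\text{ of level }q}\psi(U(B)),\qquad D_\ell=\sqrt T+\sum_{q=0}^\ell\mathcal E_q.$$

These variables are functions of the actions of DM2. By Lemma 4.1(i), $0\le\mathcal E_q\le T$ and $\mathcal E_0\le\sqrt T$.

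Let $U^*(B)$ be the largest absolute value of a coordinate of a sum of $\bar u_t$ over an initial segment of $B$. Such a segment is a disjoint union of at most $rN$ intervals of the schedule. Lemma 4.1(ii) therefore gives

$$\psi\big(U^*(B)/N\big)\le r\sum_{B'\subseteq B}\psi(U(B')),\tag{4.5}$$

where $B'$ ranges over the intervals of all levels contained in $B$.

**Lemma 4.3** *In mode $\ell$, the errors $\hat U(B)-U(B)$ over successive intervals of level $\ell$ are martingale differences, and*

$$E_\ell\sum_{B\text{ of level }\ell}\Big[\psi(\hat U(B))+\psi\big(\hat U(B)-U(B)\big)\Big]\le C\,E_\ell D_\ell.\tag{4.6}$$

**Proof:** Condition on everything before $B$ and on the play during $B$. The index $k$ is still uniform, and the rounding of $z$ is as in Lemma 4.2. Hence $\hat U(B)$ has conditional mean $\sum_{t\in B}u_t$. Since $u_t-\bar u_t$ are martingale differences, the first assertion follows.

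Define $X^*$ like $U^*(B)$, with $u_t-\bar u_t$ in place of $\bar u_t$. By Doob's inequality, $E_\ell\psi(X^*)\le C|B|/\sqrt T$. The partial sums entered into $z$ are bounded by $U^*(B)+X^*$. The final value of $z$ differs from $U(B)_k$ by at most $X^*$ plus the rounding error. Lemmas 4.1 and 4.2 thus give

$$E_\ell\psi(\hat U(B))\le C\,E_\ell\Big[\psi(U(B))+\psi\big(U^*(B)/N\big)\Big]+\frac{C|B|}{\sqrt T}.$$

By Lemma 4.1(ii) the same bound holds for $\hat U(B)-U(B)$. Apply (4.5) and sum over $B$. □

**Lemma 4.4** *In every mode, $E_\ell V=E_\ell U$, $E_\ell|V_i|\le2Tw_i$ for each $i$, and $E_\ell\|V\|_1\le C\,E_\ell D_r$.*

**Proof:** Given the play and all reports, $k'$ is uniform and Lemma 4.2 applies to $z'$. So $V$ has conditional mean $\sum_B\hat U(B)$, and $E_\ell V=E_\ell U$. Applying the last bound of Lemma 4.2 to $z'$ and then to $z$ gives

$$E_\ell|V_i|\le E_\ell\sum_B|\hat U(B)_i|\le E_\ell\sum_t|u_t(i)|\le2Tw_i.$$

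Let $Z^*$ be the largest absolute value of a coordinate of a partial sum of the report errors. By Lemma 4.1(iv) and (4.6), $E_\ell\psi(Z^*)\le CE_\ell D_\ell$. The partial sums entered into $z'$ are bounded by $U^*+Z^*$, where $U^*$ refers to the whole block. Therefore, by Lemma 4.2 and (4.5),

$$E_\ell\psi(z')\le C\,E_\ell\big[\psi(U)+\psi(Z^*)+\psi(U^*/N)+\psi(1)\big]\le C\,E_\ell D_r.$$

Finally, $\|V\|_1=m|z'|\le m(\psi(z')+\sqrt T)$. □

The next lemma shows that mode $\ell$ profits from fluctuations at level $\ell+1$, and can lose only to fluctuations at lower levels.

**Lemma 4.5** *In mode $\ell$,*

$$E_\ell\sum_t\big(a_t-A[w,j_t)\big)\ge\alpha_\ell\Big(\tfrac13E_\ell\mathcal E_{\ell+1}-C\,E_\ell D_\ell\Big).$$

**Proof:** By (4.2) and (4.4), $A[x_t,j_t)-A[w,j_t)=\langle\phi,\bar u_t\rangle$. Consider an interval $B^+$ of level $\ell+1$, with children $B_1,\dots,B_n$, where $n\le N$. Let $Y_0=0$, and let $Y_q$ be the value of $Y$ after the $q$-th report, before any reset.

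During $B_q$ we have $\phi=\alpha_\ell\psi'(Y_{q-1})$. Rounding toward zero cannot increase $\psi$. Hence, by Lemma 4.3 and Lemma 4.1(iii), the expected gain in $B^+$ is

$$\alpha_\ell E_\ell\sum_q\langle\psi'(Y_{q-1}),\hat U(B_q)\rangle\ \ge\ \alpha_\ell E_\ell\Big[\psi(Y_n)-6\sum_q\psi(\hat U(B_q))\Big].\tag{4.7}$$

Write

$$U(B^+)=Y_n+\Big(\sum_q\hat U(B_q)-Y_n\Big)+\sum_q\big(U(B_q)-\hat U(B_q)\big).$$

The middle term comes from at most $N$ roundings on $\Gamma(N^{-2})$. Each of its coordinates is at most $N^{-1}(1+\sum_q\|\hat U(B_q)\|_1)$ in absolute value. By Lemma 4.1(ii), its $\psi$-value is at most $C(\psi(1)+\sum_q\psi(\hat U(B_q)))$. The last term is controlled by Lemma 4.1(iv).

Apply Lemma 4.1(ii) to the three terms, sum over $B^+$, and use (4.6) together with $T\psi(1)\le\sqrt T$. This gives

$$E_\ell\mathcal E_{\ell+1}\le3E_\ell\sum_{B^+}\psi(Y_n)+C\,E_\ell D_\ell.$$

Substitution in the sum of (4.7) over $B^+$, with (4.6) once more, proves the lemma. □

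It remains to show that DM2 cannot tailor his fluctuations to the mode. Let $\bar{\mathcal E}_q$ be the expectation of $\mathcal E_q$ when DM1 plays $w$ at every stage, against the same strategy of DM2.

**Lemma 4.6** *For large $N$ and all $\ell,q$, we have $E_\ell\mathcal E_q\le2\bar{\mathcal E}_q+1$ and $\bar{\mathcal E}_q\le2E_\ell\mathcal E_q+1$.*

**Proof:** Modify mode $\ell$ by drawing $i_t$ from $w$, while computing $x_t$, $u_t$ and the registers by the same formulas. The expectation of $\mathcal E_q$ is then $\bar{\mathcal E}_q$. The density of the original law with respect to the modified one is $\prod_tx_t(i_t)/w_{i_t}$.

Since $|x_t(i)/w_i-1|\le2\alpha_0$, the logarithm of each factor is at most $4\alpha_0$ in absolute value. Under either law its conditional mean is at most $C\alpha_0^2$ in absolute value. There are at most $T$ factors, and $T\alpha_0^2=(\log N)^{-2}$.

By Azuma's inequality, under either law the density lies outside $[1/2,2]$ with probability at most $2e^{-c(\log N)^2}\le1/T$. The claim follows from $0\le\mathcal E_q\le T$. □

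**Proof of Proposition 4.2:** First keep the schedule regular and the registers unbounded. Average over the mode. Lemmas 4.4–4.6 and $\mathcal E_0\le\sqrt T$ give

$$\begin{aligned}E\sum_t\big(a_t-A[w,j_t)\big)-\eta E\|V\|_1
&\ge\sum_{\ell=0}^{r-1}\frac{\alpha_\ell}{6r}\bar{\mathcal E}_{\ell+1}-C\sum_{\ell=0}^r\alpha_\ell\Big(\sqrt T+\sum_{q=1}^\ell\bar{\mathcal E}_q\Big)\\
&\ge\sum_{q=1}^r\Big(\frac{\alpha_{q-1}}{6r}-C\alpha_q\Big)\bar{\mathcal E}_q-C\alpha_0\sqrt T\\
&\ge-\frac C{\log N}.\end{aligned}\tag{4.8}$$

The last step holds for large $N$, since $\alpha_{q-1}=\alpha_q\log N$.

Next we make the automaton finite. If a register coordinate is about to leave $[-T^6,T^6]$, the automaton enters a special state, plays $w$ until the block ends, and outputs $V=0$.

To bound the effect of this change, couple it with the unbounded version. The partial sums entered into $z$ are at most $2T$ in absolute value. By Lemma 4.2 and Doob's inequality, the maximum of $|z|$ in one interval has second moment at most $CT^2$. The sum of these maxima over the block therefore has second moment at most $CT^4$. Multiplied by $m$, this sum bounds the coordinates of $Y$ and the partial sums entered into $z'$. Another application of Lemma 4.2 and Doob's inequality shows that the largest register value in the block has second moment at most $CT^4$.

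Thus the special state is reached with probability at most $CT^{-8}$. By the Cauchy–Schwarz inequality, truncation changes each expectation in (i)–(iii) by at most $CT^{-2}$.

Now consider irregular schedules. The expected number of intervals of positive level is at most $rT$, and each has more than $N$ children with probability at most $e^{-N/Q}$. So the schedule is irregular with probability at most $rTe^{-(\log N)^2}$. The block length has second moment at most $2T^2$, and $\|V\|_1\le mT^6$. Hence irregular schedules contribute $o(T^{-2})$ to each expectation in (i)–(iii).

Assertions (i)–(iii) now follow from Lemma 4.4 and (4.8). For (ii) we also use $1/T\le3mw_k$.

Finally, $\Gamma(\delta)$ has at most $C\delta^{-1}\log N$ points in $[-T^6,T^6]$. Apart from the special state, a state consists of $(\ell,k,k',z,z',Y)$. The number of states is therefore at most

$$C\sum_{\ell=0}^{r-1}N^{1+\ell/2}\,N^{1+(r-\ell)/2}\,N^{2m}(\log N)^{m+2}\le\sqrt T\,N^{2m+3}$$

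for large $N$. □

## 5 The Optimal Automaton

The two components can now be combined. Take the parameters in (4.3), let $K$ be the least multiple of $\eta$ not below $\log T$, and put $\rho=1/(3m^2T^7)$. Every base action then satisfies $w_k\ge1/(3mT)$, and every output $V$ satisfies $\rho\sum_k|V_k|/w_k\le1$.

**Automaton $\sigma^*$.** Start with $\xi=0$. Run the block automaton of Proposition 4.2 with the current base action. When the block ends, revise $\xi$ using its output, and begin a new block with fresh randomization.

The state of $\sigma^*$ consists of $\xi$ and the state of the block automaton. The output $V$ is formed and used in a single transition, so it is never stored. The automaton uses neither $j_t$ nor the stage number, and does not depend on $\mathcal J$.

**Theorem 5.1** *Fix $m\ge2$ and $\gamma>0$. For all sufficiently small $\epsilon$, the parameters $r,N$ can be chosen so that $\sigma^*$ has at most $\epsilon^{-m/2-\gamma}$ states and, when its state is hidden,*

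$$L_n^{\sigma^*}(G)\le R_n^{\sigma^*}(G)\le\epsilon n+\epsilon^{-8}$$

*for every $n\ge1$ and every game $G$ with $m$ rows and rewards in $[0,1]$.*

The proof rests on the following estimate for one block. Fix $G$, $\tau$ and $i^*$, and recall that $\Phi=-\log w_{i^*}$.

**Lemma 5.1** *Conditionally on everything before a block,*

$$E\Big[\sum_{t\text{ in the block}}\big(A(i^*,j_t)-a_t\big)+\frac{\Delta\Phi}{\rho\eta}\Big]\le6m^2.$$

**Proof:** Under this conditioning, $w$ is fixed and $\tau$ induces a strategy for the block, so Proposition 4.2 applies. By (4.2) and part (iii),

$$E\sum_t\big(A(i^*,j_t)-a_t\big)\le\frac{EU_{i^*}}{w_{i^*}}-\eta E\|V\|_1+1.$$

Next use parts (i) and (ii) in (4.1), noting that $\sum_kU_k=0$ and $e^{-K}\le1/T$. This gives

$$\frac{E\Delta\Phi}{\rho\eta}\le-\frac{EU_{i^*}}{w_{i^*}}+3m+1+\eta E\|V\|_1+3m^2.$$

The two right-hand sides add up to $3m^2+3m+2\le6m^2$. □

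**Proof of Theorem 5.1:** Sum Lemma 5.1 over the blocks which begin by stage $n$. Whether a block is among these is known before it begins, and their expected number is $1+(n-1)Q^{-r}$. The last of them extends beyond stage $n$ by at most $Q^r$ stages in expectation. Since $0\le\Phi\le K+\log m$,

$$R_n^{\sigma^*}(G)\le6m^2Q^{-r}n+6m^2+Q^r+\frac{K+\log m}{\rho\eta}.\tag{5.1}$$

Fix $r>(2m+4)/\gamma$, and let $N$ be the least sufficiently large integer with $6m^2Q^{-r}\le\epsilon$. Then $T=\epsilon^{-1+o(1)}$. The last three terms of (5.1) total $T^{15/2+o(1)}$, which is at most $\epsilon^{-8}$ for small $\epsilon$. The number of states is at most

$$m(1+K/\eta)^{m-1}\sqrt T\,N^{2m+3}\le T^{m/2}N^{2m+4}=\epsilon^{-m/2-(2m+4)/r+o(1)}.$$

This is at most $\epsilon^{-m/2-\gamma}$ for small $\epsilon$. □

Theorems 3.1 and 5.1 establish (1.2). Together with Theorem 3.2 and Corollary 4.1, they give all the entries of the table in Section 1.

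## Appendix

**Proof of Theorem 3.2(ii)**

Under perfect monitoring, a reference run in $G_\kappa(\theta)$ carries information about $\theta$. We limit this information by taking $\kappa$ small and comparing two games over a suitably short run.

Let $\Lambda=\log_2(1/\epsilon)$ and $\kappa=1/(1000\Lambda)$. Use $b$, $n_0$ and $\tau_\theta$ as in Section 3, in the game $G_\kappa(\theta)$. Then (3.1) and (3.2) hold with $d=2m^2b/\kappa$. Put

$$\delta_n=20\Lambda\big(n^{-1/2}+4m^2b/\kappa\big).$$

There are at most $\Lambda$ powers of two not exceeding $n_0$. By Lemma 3.1(i) and Markov's inequality, with probability at least $0.95$ we have $\|\hat x_n-\theta\|\le\delta_n$ for all of them. By Lemma 3.1(ii), there is a state $s(\theta)$ from which a reference run in $G_\kappa(\theta)$ has this property with probability at least $0.9$.

Suppose that $s(\theta)=s(\theta')$, and that $D=\|\theta-\theta'\|\ge400m^2\Lambda b/\kappa$. Let $n$ be the least power of two not below $(100\Lambda/D)^2$. Then $n\le2(100\Lambda/D)^2\le n_0$ and $\delta_n\le2D/5$. The balls of radius $\delta_n$ about $\theta$ and $\theta'$ are disjoint. So the laws of the two reference runs of length $n$ from the common state are at total variation distance at least $0.8$.

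On the other hand, the mean rewards in the two games lie in $[1/4,3/4]$ and differ by at most $\kappa D$. The Kullback–Leibler divergence between the runs is therefore at most $\frac{16}3n\kappa^2D^2<0.11$. This contradicts Pinsker's inequality.

Hence $\theta\mapsto s(\theta)$ is one-to-one on any $400m^2\Lambda b/\kappa$-separated subset of $\mathcal P(\mathcal I)$. It follows that $|\mathcal S|\ge c(\sqrt\epsilon\,\Lambda^2)^{-(m-1)}$. □

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.* **32**, pp. 48–77, 2002.

[2] A. Baños, "On pseudo-games," *Ann. Math. Statist.* **39**, pp. 1932–1945, 1968.

[3] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inform. Theory* **16**, pp. 185–195, 1970.

[4] J. F. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, Vol. 3, Princeton Univ. Press, pp. 97–139, 1957.

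[5] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, "Stochastic games with limited public memory," arXiv:2505.02623, 2025.

[6] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.* **41**, pp. 765–782, 1970.

[7] E. Lehrer and E. Solan, "Approachability with bounded memory," *Games Econom. Behav.* **66**, pp. 995–1004, 2009.

[8] C.-J. Lu and W.-F. Lu, "Making online decisions with bounded memory," *Proc. Algorithmic Learning Theory*, 2011.

[9] A. Maiti, K. Jamieson and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[10] N. Megiddo, "On repeated games with incomplete information played by non-Bayesian players," *Internat. J. Game Theory* **9**, pp. 157–167, 1980.

[11] R. Morris, "Counting large numbers of events in small registers," *Comm. ACM* **21**, pp. 840–842, 1978.

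[12] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *Proc. IEEE Symp. Foundations of Computer Science*, 2023.

[13] N. Shimkin and A. Shwartz, "Asymptotically efficient adaptive strategies in repeated games, Part I: Certainty equivalence strategies," *Math. Oper. Res.* **20**, pp. 743–767, 1995.

[14] N. Shimkin and A. Shwartz, "Asymptotically efficient adaptive strategies in repeated games, Part II: Asymptotic optimality," IMA Preprint 1121, 1993; *Math. Oper. Res.* **21**, pp. 487–512, 1996.

[15] D. P. Woodruff, F. Zhang and S. Zhou, "On robust streaming for learning with experts: Algorithms and lower bounds," *Advances in Neural Information Processing Systems* **36**, 2023.

[16] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.
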